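# Convexity of chance-constrained programs under Lipschitz perturbations of a Gaussian log-density

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C15, 90C31, 52A40, 49Q22.

*Key words and phrases.* chance constraints, eventual convexity, stability, Brunn–Minkowski inequality, optimal transport.

**Abstract**

We show that convexity of probabilistic constraints survives perturbations of a Gaussian measure which destroy log-concavity. Let the log-density of a measure relative to the standard Gaussian be $L$-Lipschitz, and let the random set mapping have closed convex graph. Then the constraint set is convex, and the probability function is concave on it, at every level $p\ge\Phi(2L)$, where $\Phi$ is the standard normal distribution function. This level is independent of all dimensions. It is exact for concavity, and the factor 2 cannot be lowered even for convexity of the constraint set. The proof rests on the existence of a convex Kantorovich potential, for the distance cost, between a Gaussian measure and its normalized restriction to a convex set.

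## 1 Introduction

We consider the chance-constrained program

$$(P)\qquad \min\{g(x)\mid x\in X,\ \mu(H(x))\ge p\}.$$

Here $X\subseteq\mathbb R^m$ is closed, $H:\mathbb R^m\rightrightarrows\mathbb R^s$ has closed graph, $\mu$ is a probability measure on $\mathbb R^s$, and $p\in(0,1)$. We call $F(x):=\mu(H(x))$ the probability function. By Prékopa's theory [13], the set $\{F\ge p\}$ is convex if $H$ has convex graph and $\mu$ is log-concave or, more generally, quasi-concave.

Henrion [9] studied $(P)$ under perturbations of each of $p$, $\mu$, $X$ and $H$. His results without localization, and all those on $X$ and $H$, start from convex data. He also points out that approximations of $\mu$ lose the generalized concavity on which convexity depends. This leaves a basic question: does the perturbed program remain convex? If all levels $p$ are admitted, one is confined to the quasi-concave measures classified by Borell [2], a class which arbitrarily small ripples in the density can leave. In applications, however, only large $p$ matters.

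We answer the question for perturbations of the standard Gaussian measure $\gamma$. Let $d\mu=w\,d\gamma$, where $\log w$ is $L$-Lipschitz and otherwise arbitrary. Our main result, Theorem 3, shows that for every $H$ with closed convex graph the set $\{F\ge\Phi(2L)\}$ is convex and $F$ is concave on it. In geometric terms,

$$\mu((1-\lambda)A+\lambda B)\ge(1-\lambda)\mu(A)+\lambda\mu(B)\qquad(0\le\lambda\le1)\tag{1}$$

for all closed convex sets with $\mu(A),\mu(B)\ge\Phi(2L)$. For instance, $p=0.95$ tolerates $L=0.82$ in every dimension and for any number of constraints. The mapping $H$ may at the same time deviate from convexity by an amount $\kappa$, defined in Section 2.2. The level then becomes $\Phi(2L+\kappa)$, and it is exact for concavity of $F$.

Convexity at high levels is known as eventual convexity. It has been established for separable constraints with independent components [10], [18], and for elliptical distributions [16], [12]. The latter results use the spherical-radial decomposition. This brings in the dimension, because the radial Gaussian density decreases only beyond the radius $\sqrt{s-1}$. Our measures have neither product structure nor symmetry.

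The closest inequality is Ehrhard's [5]. It gives (1) for $L=0$ and, by averaging, for mixtures of translates of $\gamma$ by vectors of length at most $L$. For such mixtures, $\log w$ is convex and analytic. General Lipschitz perturbations are known to preserve the logarithmic Sobolev inequality [1] and to be Lipschitz images of $\gamma$ [7]. A nonlinear change of variables does not, however, preserve convex sets.

Our method replaces the rays from the origin by half-lines adapted to a given convex set. Decomposition along the rays of a Kantorovich potential, with equal conditional probabilities, is due to Klartag [11]; for the underlying geometry see [4]. The new point is that the potential can be chosen *convex*. This forces the rays to be unbounded and to diverge, which gives a third-order property of the conditional densities. To obtain convexity, we adapt to the distance cost an idea from the entropic proof by Fathi, Gozlan and Prod'homme [6] of Caffarelli's contraction theorem [3], which concerns the quadratic cost.

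A series of examples shows that Lipschitz continuity cannot be weakened to Hölder continuity, and that $\gamma$ cannot be replaced by an arbitrary strongly log-concave measure. Finally, for bounded problems satisfying a Slater condition, we derive a Lipschitz estimate in all four constraint data.

## 2 Notation and basic assumptions

### 2.1 Measures and transport

Throughout, $|\cdot|$ is the Euclidean norm, $\gamma$ is the standard Gaussian measure on $\mathbb R^s$ with density $n_1$, and $\Phi$ is the standard normal distribution function. Other nondegenerate Gaussian measures are covered by an affine change of variables. If $\gamma(K)>0$, we put $\gamma_K:=\gamma(\cdot\cap K)/\gamma(K)$. The Kantorovich distance $W(\mu_1,\mu_2)$ is the infimum of $\mathbb E|Z_1-Z_2|$ over all random pairs with marginals $\mu_1,\mu_2$.

By $\mathcal Q$ we denote the class of probability densities on $\mathbb R$ which equal $e^{-V}$ on some interval $(t_0,\infty)$, with $t_0\ge-\infty$, and vanish elsewhere, where

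$$V\in C^2,\qquad V''\ge1,\qquad V'\text{ is concave}.$$

The last condition is the third-order property mentioned above. Its consequences are derived in the appendix.

### 2.2 Data spaces

For $L\ge0$, let $\mathcal P_L$ be the set of probability measures $w\,d\gamma$ such that $\log w$ is $L$-Lipschitz.

For $\alpha,\beta\in(-\infty,\infty]$, define the means

$$M_0(\alpha,\beta):=\frac{\alpha+\beta}2,\qquad M_\kappa(\alpha,\beta):=-\frac1\kappa\log\frac{e^{-\kappa\alpha}+e^{-\kappa\beta}}2\quad(\kappa>0).$$

They are nondecreasing in $\alpha$ and $\beta$, nonincreasing in $\kappa$, and satisfy

$$M_\kappa(d+c\alpha,d+c\beta)=d+c\,M_{c\kappa}(\alpha,\beta)\qquad(c>0,\ d\in\mathbb R).\tag{2}$$

Let $\mathcal H_\kappa$ consist of the mappings

$$H(x)=\{z\mid\langle\theta_i,z\rangle\le h_i(x)\ \ \forall i\in I\}.\tag{3}$$

Here $I$ is any index set, the $\theta_i$ are unit vectors, and the $h_i:\mathbb R^m\to[-\infty,\infty]$ are upper semicontinuous with

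$$h_i\Big(\frac{x+x'}2\Big)\ge M_\kappa(h_i(x),h_i(x'))\quad\text{whenever }h_i(x),h_i(x')>-\infty.$$

Thus $h_i$ is concave if $\kappa=0$, and $e^{-\kappa h_i}$ is convex if $\kappa>0$.

By the separation theorem, $\mathcal H_0$ is exactly the class of mappings with closed convex graph. Inequalities not involving $z$ are encoded by functions $h_i$ with values $\pm\infty$. The classes $\mathcal H_\kappa$ increase with $\kappa$. All their members have closed graph, so $F$ is upper semicontinuous by Fatou's lemma.

## 3 Persistence of Convexity and Stability

We begin with two preparatory results on the unperturbed measure.

**Proposition 1** *Let $K\subseteq\mathbb R^s$ be closed and convex with $\gamma(K)>0$. Then there is a convex, $1$-Lipschitz function $u:\mathbb R^s\to\mathbb R$ such that*

$$\int u\,d\gamma-\int u\,d\gamma_K=W(\gamma,\gamma_K).$$

**Proof.** Let $J$ be the supremum of the left-hand side over convex $1$-Lipschitz functions with $u(0)=0$. It is attained, by the Arzelà–Ascoli theorem and dominated convergence. Clearly $J\le W:=W(\gamma,\gamma_K)$.

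By Theorem 7 (2.) in the appendix, $W$ is the same supremum without the convexity requirement. Moreover, $\int|z|\,d|\gamma_K-\gamma_{K\cap B(0,r)}|\to0$ as $r\to\infty$. Hence it suffices to prove $J\ge W$ for compact $K$.

*Step 1: two operators which preserve convexity.* Fix $\tau,\varepsilon\in(0,1)$ and let $n$ be the density of $N(0,(1-\tau^2)\mathrm{Id})$. Put

$$k(z,y):=e^{-|z-\tau y|/\varepsilon}\,\frac{n(z-\tau y)}{n_1(z)}=e^{-|z-\tau y|/\varepsilon}\,\frac{n(y-\tau z)}{n_1(y)}.\tag{4}$$

Thus $\log k(z,y)=-|z-\tau y|/\varepsilon+R(z,y)$, where $R$ is a quadratic polynomial independent of $\varepsilon$. For $z\in\mathbb R^s$ and $y\in K$, define

$$(\mathcal Av)(z):=-\log\int e^{-v(y)}k(z,y)\,\gamma_K(dy),\qquad(\mathcal Bu)(y):=\log\int e^{u(z)}k(z,y)\,\gamma(dz).$$

By the second expression in (4), $k(z,y)n_1(y)$ is jointly log-concave. So Theorem 7 (1.) shows that $\mathcal Av$ is convex whenever $v\in C(K)$ is convex. The first expression gives

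$$e^{(\mathcal Bu)(y)}=\int e^{u(\tau y+\zeta)}\varrho(\zeta)\,d\zeta,\qquad\varrho(\zeta):=e^{-|\zeta|/\varepsilon}n(\zeta).\tag{5}$$

By Hölder's inequality, $\mathcal Bu$ is therefore convex whenever $u$ is.

*Step 2: a fixed point.* The operator $\mathcal{BA}$ is monotone and commutes with the addition of constants. There is a constant $c$, depending on $\tau$, $\varepsilon$ and $K$, such that

$$|\log k(z,y)-\log k(z,y')|\le c(1+|z|)\,|y-y'|\qquad(y,y'\in K).$$

Normalize $v\in C(K)$ by $\int e^{-v}d\gamma_K=1$. Then the integrand in

$$e^{(\mathcal{BA}v)(y)}=\int\frac{k(z,y)}{\int e^{-v(y')}k(z,y')\,\gamma_K(dy')}\,\gamma(dz)$$

lies between $e^{-c(1+|z|)\operatorname{diam}K}$ and $e^{c(1+|z|)\operatorname{diam}K}$. Its Lipschitz modulus in $y$ is at most $c(1+|z|)e^{c(1+|z|)\operatorname{diam}K}$. Consequently, $\mathcal{BA}v$ is finite and Lipschitz, with a modulus $\Lambda$ independent of $v$. Monotonicity and the behaviour under constants make $\mathcal{BA}$ nonexpansive on $C(K)$.

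Fix $y_0\in K$. The convex $\Lambda$-Lipschitz functions vanishing at $y_0$ form a compact convex subset of $C(K)$. The map $v\mapsto\mathcal{BA}v-(\mathcal{BA}v)(y_0)$ sends this set continuously into itself. By Schauder's theorem it has a fixed point $v$. Put $u:=\mathcal Av$ and

$$\pi(dz,dy):=e^{u(z)-v(y)}k(z,y)\,\gamma(dz)\,\gamma_K(dy).$$

The first marginal of $\pi$ is $\gamma$. The second is $e^{\mathcal Bu-v}\gamma_K$, where $\mathcal Bu-v$ is constant. Comparing total masses gives $v=\mathcal Bu$, so $\pi$ has marginals $\gamma$ and $\gamma_K$.

*Step 3: passage to the limit.* The relative entropy of $\pi$ with respect to $\gamma\otimes\gamma_K$ is nonnegative, that is, $\int(u-v+\log k)\,d\pi\ge0$. The integral $\int R\,d\pi$ is bounded independently of $\varepsilon$, because the marginals are fixed. With $c_K:=\int|y|\,d\gamma_K$, we obtain

$$\varepsilon\int u\,d\gamma-\varepsilon\int v\,d\gamma_K\ge\int|z-\tau y|\,d\pi-O(\varepsilon)\ge W-(1-\tau)c_K-O(\varepsilon).$$

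Since $\varrho$ is even and $e^u$ is convex, (5) and Jensen's inequality give

$$v(y)\ge u(\tau y)+\log\int\varrho\ge u(\tau y)+s\log\varepsilon-O(1).$$

Hence the convex functions $u_\varepsilon:=\varepsilon(u-u(0))$ satisfy

$$\int u_\varepsilon\,d\gamma-\int u_\varepsilon(\tau y)\,\gamma_K(dy)\ge W-(1-\tau)c_K-o(1)\qquad(\varepsilon\to0).$$

The definition of $\mathcal A$ also yields, with $c'$ independent of $\varepsilon$,

$$|u_\varepsilon(z)-u_\varepsilon(z')|\le\big(1+\varepsilon c'(1+|z|+|z'|)\big)|z-z'|.$$

So a subsequence converges locally uniformly to a convex $1$-Lipschitz function. Dominated convergence gives $J\ge W-2(1-\tau)c_K$. Now let $\tau\to1$. ■

The next theorem is our substitute for the spherical-radial decomposition.

**Theorem 2** *Let $K$ be closed and convex with $0<\gamma(K)<1$. There are a Borel set $Y\subseteq\mathbb R^s$, a probability measure $\omega$ on $Y$, and measurable families of unit vectors $\nu(y)$ and of densities $q_y\in\mathcal Q$, positive exactly on $(t_y,\infty)$, with the following properties.*

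1. *For all Borel functions $\psi\ge0$,*
$$\int\psi\,d\gamma=\int_Y\int\psi(y+t\nu(y))\,q_y(t)\,dt\,\omega(dy).$$

2. *For $\omega$-almost every $y$ there is a finite $\rho_y>t_y$ such that*
$$\{t>t_y\mid y+t\nu(y)\in K\}=(t_y,\rho_y]\quad\text{and}\quad\int_{-\infty}^{\rho_y}q_y(t)\,dt=\gamma(K).$$

**Proof.** Take $u$ from Proposition 1.

*Step 1: the rays.* Define

$$d(z):=\sup\{\delta\ge0\mid u(z-\delta\nu)=u(z)-\delta\text{ for some unit vector }\nu\}.$$

Since $u$ is $1$-Lipschitz, the identity passes from $\delta$ to all smaller nonnegative values. The sets $\{d\ge\delta\}$ are closed by compactness of the sphere. Put $D:=\{d>0\}$.

Suppose the identity holds with $\delta>0$. Then the convex $1$-Lipschitz function $t\mapsto u(z+t\nu)$ has slope one on $[-\delta,0]$, and hence on all of $[-\delta,\infty)$. For $t>-\delta$, any subgradient $\xi$ at $z+t\nu$ satisfies $|\xi|\le1$ and $\langle\xi,\nu\rangle=1$, so $\xi=\nu$.

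Thus $u$ is differentiable on $D$, and the direction $\nu=\nu(z)=\nabla u(z)$ is unique. The set $D$ is the disjoint union of the *rays*

$$\{z+t\nu(z)\mid t>-d(z)\},$$

which are open half-lines or lines. Along a ray, $\nu$ is constant and $d(z+t\nu)=d(z)+t$.

If $d(z)\ge\delta$, then $\nu(z)\in\partial u(z-\delta\nu(z))$, because $\partial u$ has closed graph. Monotonicity of $\partial u$ now gives

$$|\nu(z)-\nu(z')|\le\delta^{-1}|z-z'|\qquad(z,z'\in\{d\ge\delta\}).\tag{6}$$

The endpoints of the rays form a Lebesgue null set. Indeed, for every $\delta>0$ they are the image of $\{d=\delta\}$ under the Lipschitz map $z\mapsto z-\delta\nu(z)$, and only countably many of the disjoint sets $\{d=\delta\}$ can have positive measure.

*Step 2: transport along the rays.* We have $\gamma-\gamma_K=(1-\gamma(K))(\gamma_{K^c}-\gamma_K)$. So $u$ also maximizes $\int u\,d(\gamma_{K^c}-\gamma_K)$ among all $1$-Lipschitz functions. By Theorem 7 (2.), there are random vectors $Z\sim\gamma_K$ and $Z'\sim\gamma_{K^c}$ with

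$$u(Z')-u(Z)=|Z'-Z|>0\quad\text{almost surely}.$$

Then $Z'\in D$, and $Z$ either precedes $Z'$ on its ray or is the endpoint of that ray. The second alternative has probability zero. In particular, $\gamma(D)=1$.

*Step 3: the conditional densities.* Call $y$ regular if the expansions in Theorem 7 (3.) hold at $y$. At a regular point $y\in D$ we have $\nabla^2u(y)\nu(y)=0$. Furthermore, for $0<\delta<d(y)$,

$$u(y+\zeta)\le u(y)-\delta+|\delta\nu(y)+\zeta|\le u(y)+\langle\nu(y),\zeta\rangle+\frac{|\zeta|^2}{2\delta}.$$

Hence the eigenvalues of $\nabla^2u(y)$ satisfy

$$0\le\lambda_j(y)\le1/d(y).\tag{7}$$

By Fubini's theorem, for each coordinate $j$ we can choose a countable dense set of values $c$ such that almost every point of the hyperplane $\{z_j=c\}$ is regular. Enumerate these hyperplanes as $E_1,E_2,\dots$, with unit normals $e_1,e_2,\dots$. Every ray crosses one of them transversally. Represent the ray by its crossing point with the first such hyperplane. The representatives obtained from $E_l$ form a Borel set $Y_l$, and we put $Y:=\bigcup_lY_l$.

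The map $(y,t)\mapsto y+t\nu(y)$ is a bijection from $\{y\in Y,\ t>-d(y)\}$ onto $D$. By (6), it is Lipschitz on bounded parts of $(Y_l\cap\{d\ge\delta\})\times\mathbb R$. Its derivative acts on directions in $E_l$ as $\mathrm{Id}+t\nabla^2u(y)$, and its $t$-derivative is $\nu(y)=(\mathrm{Id}+t\nabla^2u(y))\nu(y)$. Its Jacobian is therefore

$$|\langle\nu(y),e_l\rangle|\prod_j(1+t\lambda_j(y))$$

almost everywhere. We discard the null set of nonregular representatives. After normalization, the area formula gives statement 1. with $t_y=-d(y)$ and

$$q_y(t)\propto e^{-|y+t\nu(y)|^2/2}\prod_j(1+t\lambda_j(y))\qquad(t>t_y).$$

By (7), all factors are positive, and

$$(-\log q_y)'(t)=\langle y,\nu(y)\rangle+t-\sum_j\frac{\lambda_j(y)}{1+t\lambda_j(y)}$$

is concave with derivative at least one. Thus $q_y\in\mathcal Q$.

*Step 4: the conditional probabilities.* Let $K_y:=\{t>t_y\mid y+t\nu(y)\in K\}$, an interval, and let $P(y):=\int_{K_y}q_y$. By Step 2, we can write $Z=y+T\nu(y)$ and $Z'=y+T'\nu(y)$, with the same random $y$ and with $T<T'$. Computing the law of $y$ from $Z$ and from $Z'$ gives

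$$\frac{P(y)}{\gamma(K)}\,\omega(dy)=\frac{1-P(y)}{1-\gamma(K)}\,\omega(dy).$$

Hence $P(y)=\gamma(K)$ almost everywhere.

Given $y$, the variable $T'$ has a positive density on $(t_y,\infty)\setminus K_y$. Since $T'>T\ge\inf K_y$, we must have $\inf K_y=t_y$. Finally, $\rho_y:=\sup K_y$ is finite because $P(y)<1$, and it belongs to $K_y$ because $K$ is closed. ■

Apply Lemma 9 (1.) from the appendix on each ray and integrate. For $\mu\in\mathcal P_L$, closed convex $K$ and $a\in\mathbb R$, this gives

$$\mu(K)\ge\Phi(a+L)\quad\Longrightarrow\quad\gamma(K)\ge\Phi(a).\tag{8}$$

The cases $\gamma(K)\in\{0,1\}$ are trivial. The comparison (8) is also contained in [8].

### 3.1 Convexity under perturbations of the probability measure and the random set mapping

We now state the main result.

**Theorem 3** *Let $L,\kappa\ge0$. In problem $(P)$, assume that:*

*1. $\mu\in\mathcal P_L$.*

*2. $H\in\mathcal H_\kappa$ (for $\kappa=0$: $H$ has closed convex graph).*

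*Then $\Omega:=\{x\mid\gamma(H(x))\ge\Phi(L+\kappa)\}$ is closed and convex, it contains $\{F\ge\Phi(2L+\kappa)\}$, and $F$ is concave on $\Omega$.*

*3. In addition, $X$ is convex and $p\ge\Phi(2L+\kappa)$.*

*Then the constraint set of $(P)$ is convex.*

The proof uses a midpoint inequality whose hypothesis concerns only the middle set.

**Lemma 4** *Let $\theta_i$ be unit vectors and $\alpha_i,\beta_i\in(-\infty,\infty]$ for $i\in I$. Let $A$, $B$ and $C$ be the solution sets of the systems*

$$\langle\theta_i,z\rangle\le\alpha_i,\qquad\langle\theta_i,z\rangle\le\beta_i,\qquad\langle\theta_i,z\rangle\le M_\kappa(\alpha_i,\beta_i)\qquad(i\in I),$$

*respectively. If $\mu\in\mathcal P_L$ and $\gamma(C)\ge\Phi(L+\kappa)$, then $\mu(A)+\mu(B)\le2\mu(C)$.*

**Proof.** We may assume $\gamma(C)<1$. Apply Theorem 2 to $K=C$, and fix $y$ as in its statement 2. Write $\nu=\nu(y)$, $\rho=\rho_y$ and

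$$G_w(t):=\int_{-\infty}^tw(y+t'\nu)\,q_y(t')\,dt'.$$

Let $A_y:=\{t\mid y+t\nu\in A\}$, and define $B_y$ likewise. By statement 1. of Theorem 2, it suffices to show

$$\int_{A_y}dG_w+\int_{B_y}dG_w\le2G_w(\rho).\tag{9}$$

If $A_y$ or $B_y$ is empty, the left-hand side is at most $G_w(\infty)$. This is at most $2G_w(\rho)$ by Lemma 9 (1.).

Otherwise, take $\alpha\in A_y$ and $\beta\in B_y$. We claim that $t:=M_\kappa(\alpha,\beta)\le\rho$. If not, some inequality $i$ defining $C$ holds at $y+\rho\nu$ and fails at $y+t\nu$. Then $c:=\langle\theta_i,\nu\rangle\in(0,1]$. With $d:=\langle\theta_i,y\rangle$, relation (2) gives

$$M_\kappa(\alpha_i,\beta_i)\ge M_\kappa(d+c\alpha,d+c\beta)=d+cM_{c\kappa}(\alpha,\beta)\ge d+ct.$$

So inequality $i$ does hold at $y+t\nu$, a contradiction.

Lemma 9 (2.) now yields $G_w(\alpha)+G_w(\beta)\le2G_w(\rho)$. Letting $\alpha\uparrow\sup A_y$ and $\beta\uparrow\sup B_y$ proves (9). ■

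**Proof of Theorem 3.** The inclusion $\{F\ge\Phi(2L+\kappa)\}\subseteq\Omega$ is (8). Put $b:=L+\kappa$ and take $x,x'\in\Omega$. Define $A,B,C$ as in Lemma 4, with $\alpha_i=h_i(x)$ and $\beta_i=h_i(x')$. These numbers are nonnegative, since $\gamma(H(x)),\gamma(H(x'))\ge1/2$. We have

$$A=H(x),\qquad B=H(x'),\qquad C\subseteq H((x+x')/2).$$

We first show that $\gamma(C)\ge\Phi(b)$. For $r\ge0$, let $A^r,B^r,C^r$ be obtained by adding $r$ to all right-hand sides. Then $C^r=\{\chi\le r\}$, where

$$\chi(z):=\max\Big\{0,\ \sup_i\big(\langle\theta_i,z\rangle-M_\kappa(\alpha_i,\beta_i)\big)\Big\}$$

is finite and convex with $\chi(0)=0$. For $r>0$, the set $\{\chi=r\}$ is the boundary of the convex set $C^r$, and hence is null. So $\gamma(C^r)$ is continuous in $r\ge0$, and it tends to one as $r\to\infty$.

Suppose that $\gamma(C)<\Phi(b)$, and choose $r>0$ with $\gamma(C^r)=\Phi(b)$. By (2), Lemma 4 applies to $A^r,B^r,C^r$ and the measure $\gamma\in\mathcal P_L$. It gives

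$$\gamma(A^r)+\gamma(B^r)\le2\Phi(b).$$

But $A^r$ contains the $r$-neighbourhood of $A$, which has larger measure than $A$ unless $A=\mathbb R^s$. In either case $\gamma(A^r)>\Phi(b)$. The same holds for $B^r$, and we have a contradiction.

Thus $(x+x')/2\in\Omega$. Lemma 4, now applied to $\mu$, gives

$$F\Big(\frac{x+x'}2\Big)\ge\mu(C)\ge\frac{F(x)+F(x')}2.$$

Both $\Omega$ and the hypograph of $F|_\Omega$ are closed by upper semicontinuity. They are midpoint convex, hence convex. The last assertion follows immediately. ■

Inequality (1) is the special case in which the graph of $H$ is the closed convex hull of $(\{0\}\times A)\cup(\{1\}\times B)$. For $0<\lambda<1$, the set $H(\lambda)$ is then the closure of $(1-\lambda)A+\lambda B$, and boundaries of convex sets are $\mu$-null.

The classes $\mathcal H_\kappa$ also cover the generalized concavity used in [10].

**Corollary 5** *Let $\mu\in\mathcal P_L$ and $r>0$. Let $H$ have the form (3), with unit vectors $\theta_i$ and functions $h_i:\mathbb R^m\to(0,\infty)$ such that $h_i^{-r}$ is convex. Define $b>2L$ by $(b-L)(b-2L)=r+1$. Then $\{F\ge p\}$ is convex for all $p\ge\Phi(b)$.*

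**Proof.** By (8), $F(x)\ge\Phi(b)$ implies $h_i(x)\ge b-L$ for all $i$. So we may replace $h_i$ by $-\infty$ wherever $h_i<b-L$, without changing the sets in question.

Put $\kappa:=b-2L$. The function $\eta\mapsto\exp(-\kappa\eta^{-1/r})$ has derivative $\kappa t^{r+1}e^{-\kappa t}/r$, where $t=\eta^{-1/r}$. It is therefore increasing and convex on the range where $t\ge(r+1)/\kappa=b-L$. Composing it with $h_i^{-r}$ shows that the modified mapping belongs to $\mathcal H_\kappa$. Now apply Theorem 3. ■

For $L=0$ the level is $\Phi(\sqrt{r+1})$, the value given by [10] for independent standard normal components.

### 3.2 Sharpness with respect to the probability level and the measure

In the examples below, $c_\delta(t):=\max\{-\delta,\min\{t,\delta\}\}$, and $f$ denotes the Lebesgue density of $\mu$. The first example shows that $\Phi(2L+\kappa)$ is the exact level for concavity, for all $L,\kappa\ge0$.

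**Example 1** Let $m=s=1$ and $H(x)=\{z\mid z\le h(x)\}$. Take $h(x)=x$ if $\kappa=0$, and $h(x)=-\kappa^{-1}\log\max\{x,0\}$ otherwise. Then $H\in\mathcal H_\kappa$, and $h''=\kappa(h')^2$ wherever $h$ is finite. Fix $b<L+\kappa$ and define $\mu\in\mathcal P_L$ by

$$\log w(z)=\text{const}-Lz+2L\,c_\delta(z-b).$$

Near the point $\bar x$ with $h(\bar x)=b$, we have

$$F''=f(h)\,(h')^2\,(L+\kappa-h)>0.$$

As $\delta\to0$, $\mu$ tends to $N(-L,1)$ in total variation, so $F(\bar x)\to\Phi(b+L)$. This limit can be arbitrarily close to $\Phi(2L+\kappa)$.

Convexity of the constraint set is a weaker property than concavity of $F$. The factor 2 is needed for it as well.

**Example 2** Let $m=1$, $s=2$, and let $L$ be large. Put $\vartheta:=L^{-1/3}$, $b:=L\cos\vartheta-2/\sin\vartheta$ and

$$\ell(z):=z_1\cos\vartheta+|z_2|\sin\vartheta-b.$$

Define $H(x):=\{\ell\le0\}+(0,x)$, so that $H\in\mathcal H_0$, and let

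$$\log w(z)=\text{const}-Lz_1+2L\cos\vartheta\;c_\delta(\ell(z)).$$

Almost everywhere, the gradient of $\log w$ is $(-L,0)$ or $L(\cos2\vartheta,\pm\sin2\vartheta)$. Hence $\mu\in\mathcal P_L$.

Let $r=r(z_1):=(b-z_1\cos\vartheta)/\sin\vartheta$. Since $f$ is even in $z_2$, the function $F$ is even and

$$F'(x)=\int_{r>0}\big[f(z_1,r+x)-f(z_1,r-x)\big]\,dz_1.$$

Dominated convergence gives

$$F''(0)=2\int_{r>0}(L\sin2\vartheta-r)\,f(z_1,r)\,dz_1.$$

As a function of $r$, the weight $f(z_1,r)$ is proportional to a normal density with standard deviation $\cos\vartheta$ and mean

$$r_0=(b+L\cos\vartheta)\sin\vartheta=L\sin2\vartheta-2\ge0.$$

Conditioning on $r>0$ raises this mean by less than one. So $F''(0)>0$, and $\{F\ge p\}$ is disconnected for $p$ slightly above $F(0)$.

As $\delta\to0$, $\mu$ tends to $N((-L,0),\mathrm{Id})$ in total variation. Consequently,

$$\lim_{\delta\to0}F(0)\ge1-2\Phi(-b-L\cos\vartheta)\ge\Phi\big(2L-O(L^{1/3})\big).$$

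Thus no level $\Phi(cL)$ with $c<2$ guarantees convexity for all $L$. We do not determine the exact level for convexity of the constraint set at a fixed $L$.

The next example shows why the perturbation is measured by its Lipschitz modulus.

**Example 3** Let $m=s=1$, $b>0$, $H(x)=[x-b,x+b]$ and

$$\log w(z)=\text{const}+2b\,c_\delta(|z|-b).$$

Then $F$ is even and $F''(0)=2f'(b)=2bf(b)>0$. So the constraint set is disconnected at levels just above $F(0)$.

As $\delta\to0$, $\log w$ tends to zero uniformly and in every Hölder norm of exponent less than one. At the same time $F(0)\to2\Phi(b)-1$, which can be any number in $(0,1)$. Hence smallness in these norms, or in the discrepancy of [9], guarantees no level above which convexity holds. Since $\mu\in\mathcal P_{2b}$, the example also shows that every $\mathcal P_L$ with $L>0$ contains measures which are not quasi-concave.

Finally, strong log-concavity of the reference measure is not sufficient.

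**Example 4** Replace $\gamma$ by $\gamma_{[-\eta,\eta]}$ and take $w\propto e^{z^2}$. On the support, $\log w$ has the arbitrarily small Lipschitz modulus $2\eta$. With $H$ as in Example 3 and $b<\eta$, we again have $F''(0)=2bf(b)>0$. Now $F(0)\to1$ as $b\uparrow\eta$, so convexity fails at levels arbitrarily close to one.

### 3.3 Stability with respect to all constraint data

Example 1 of [9] shows that the optimal value need not be locally Lipschitz as a function of the measure, even near convex data. Theorem 3 restores this property on our data spaces, because the perturbed probability functions are concave too. The remaining argument is Robinson's [14]. We write $S$ for the constraint set, $\varphi$ for the optimal value, and $d_{\mathrm H}$ for the Hausdorff distance.

**Theorem 6** *Let $\eta>0$, and let $Q\subseteq\mathbb R^m$ be compact with diameter $\Delta$. Assume that each of the data sets $(\mu,H,X,p)$ and $(\tilde\mu,\tilde H,\tilde X,\tilde p)$ satisfies:*

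*1. $\mu\in\mathcal P_L$, $H\in\mathcal H_\kappa$, $X\subseteq Q$ is closed and convex, and $p\ge\Phi(2L+\kappa)+\eta$.*

*2. $F\ge p+\eta$ on the closed ball of radius $\eta$ around some $\hat x\in X$.*

*Then, with $e:=|p-\tilde p|+d_{\mathrm H}(X,\tilde X)+\sup_Q|F-\tilde F|$,*

$$d_{\mathrm H}(S,\tilde S)\le(1+\Delta/\eta)\,e.$$

*3. In addition, $g$ is Lipschitz on $Q$ with modulus $L_g$.*

*Then $|\varphi-\tilde\varphi|\le L_g(1+\Delta/\eta)\,e$.*

**Proof.** Both constraint sets are nonempty subsets of $Q$, so we may assume $0<e\le\eta$. Let $\tilde x\in\tilde S$. Then $F(\tilde x)\ge p-e\ge\Phi(2L+\kappa)$.

Choose $x\in X$ with $|x-\tilde x|\le e$, and put $\lambda:=e/(e+\eta)$. The point

$$x_\lambda:=(1-\lambda)x+\lambda\hat x=(1-\lambda)\tilde x+\lambda\Big(\hat x+\frac\eta e(x-\tilde x)\Big)$$

belongs to $X$. By Theorem 3 and assumption 2.,

$$F(x_\lambda)\ge(1-\lambda)(p-e)+\lambda(p+\eta)=p.$$

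Thus $x_\lambda\in S$, and $|x_\lambda-\tilde x|\le e+\Delta e/\eta$. Interchanging the two data sets proves the first estimate, which implies the second. ■

## 4 Appendix

We first record the classical results used above. For 1. see [13], for 2. see [17], Chapter 1, and for 3. see [15], Chapter 13.

**Theorem 7**

1. *(Prékopa) If $f$ is log-concave on $\mathbb R^s\times\mathbb R^s$, then $z\mapsto\int f(z,y)\,dy$ is log-concave.*

2. *(Kantorovich, Rubinstein) For probability measures with finite first moments, the infimum defining $W(\mu_1,\mu_2)$ is attained. It equals the supremum of $\int u\,d(\mu_1-\mu_2)$ over all $1$-Lipschitz functions $u$.*

3. *(Alexandrov) Let $u:\mathbb R^s\to\mathbb R$ be convex. For almost every $y$ there is a symmetric positive semidefinite matrix $\nabla^2u(y)$ such that*
$$u(y+\zeta)=u(y)+\langle\nabla u(y),\zeta\rangle+\tfrac12\langle\nabla^2u(y)\zeta,\zeta\rangle+o(|\zeta|^2)$$
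*and, wherever the gradient exists,*
$$\nabla u(y+\zeta)=\nabla u(y)+\nabla^2u(y)\zeta+o(|\zeta|).$$

The remaining two lemmas concern a density $q\in\mathcal Q$ on $(t_0,\infty)$. For $c\in\mathbb R$, the probability density $q_c\propto e^{ct}q(t)$ also belongs to $\mathcal Q$. Let $G_c$ be its distribution function, and let $\Psi_c:=\Phi^{-1}\circ G_c$ on $(t_0,\infty)$. We omit the index when $c=0$.

**Lemma 8** *For every $\rho>t_0$, we have $\Psi'(\rho)\ge1$ and*

$$G(t)\le\Phi\big(\Psi(\rho)+\Psi'(\rho)(t-\rho)\big)\qquad(t\in\mathbb R).\tag{10}$$

*Moreover, $\Psi_L\ge\Psi-L$ and $\Psi_{-L}\le\Psi+L$ for all $L\ge0$.*

**Proof.** Translate so that $\rho=0$. Put $a:=\Psi(0)$, $\sigma:=\Psi'(0)>0$ and $\bar q(t):=\sigma\Phi'(a+\sigma t)$. The densities $q$ and $\bar q$ agree at zero and have equal mass on each half-axis.

The function $\ell:=\log(q/\bar q)$ vanishes at zero and has a convex derivative. Hence $\ell(t)=t\,r(t)$, where $r(t):=\int_0^1\ell'(\lambda t)\,d\lambda$ is convex on $(t_0,\infty)$. Equality of the masses forces $r$ to take a nonpositive value on each side of zero. So $J:=\{r\le0\}$ is an interval containing zero.

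It follows that $q-\bar q$ is

- negative to the left of $J$, including all $t\le t_0$;
- nonnegative on $J\cap(-\infty,0]$;
- nonpositive on $J\cap[0,\infty)$;
- positive to the right of $J$.

On each half-axis, the function $G(t)-\Phi(a+\sigma t)$ is therefore first nonincreasing and then nondecreasing. It vanishes at $-\infty$, $0$ and $\infty$. This proves (10).

From $V''\ge1$ and (10), we obtain

$$1-\Phi(a+\sigma t)\le1-G(t)\le e^{-t^2/2+O(t)}\qquad(t\to\infty).$$

Hence $\sigma\ge1$. Since $\rho$ was arbitrary, $\Psi'\ge1$ everywhere.

Consequently, $t\ge\Psi(t)-a$ for $t_0<t\le0$, and $t\le\Psi(t)-a$ for $t\ge0$. The substitution $\zeta=\Psi(t)$ gives

$$\frac{G_L(0)}{1-G_L(0)}\ge\frac{\int_{-\infty}^ae^{L(\zeta-a)}\Phi'(\zeta)\,d\zeta}{\int_a^\infty e^{L(\zeta-a)}\Phi'(\zeta)\,d\zeta}=\frac{\Phi(a-L)}{1-\Phi(a-L)}.$$

Thus $\Psi_L\ge\Psi-L$. Applying this to $q_{-L}$ gives the last assertion. ■

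**Lemma 9** *Let $w:\mathbb R\to(0,\infty)$ be such that $\log w$ is $L$-Lipschitz, and put $G_w(t):=\int_{-\infty}^twq$. Let $\rho>t_0$ and $a:=\Psi(\rho)$.*

1. *We have $\Phi(a-L)\le G_w(\rho)/G_w(\infty)\le\Phi(a+L)$.*

2. *If $a\ge L+\kappa$, and $\alpha,\beta\in\mathbb R$ satisfy $M_\kappa(\alpha,\beta)\le\rho$, then $G_w(\alpha)+G_w(\beta)\le2G_w(\rho)$.*

**Proof.** We may assume $\rho=0$ and $w(0)=1$. Then

$$w(t)\ge e^{Lt}\quad(t\le0),\qquad w(t)\le e^{Lt}\quad(t\ge0).\tag{11}$$

The reverse inequalities hold with $-L$ in place of $L$. Hence

$$G_L(0)\le G_w(0)/G_w(\infty)\le G_{-L}(0),$$

and statement 1. follows from Lemma 8.

For statement 2., let $\alpha\le\beta$. The case $\beta\le0$ is trivial. Otherwise $\alpha<0<\beta$, and we must show $\int_0^\beta wq\le\int_\alpha^0wq$. By (11), it suffices to prove $G_L(\alpha)+G_L(\beta)\le2G_L(0)$.

Lemma 8 gives $b:=\Psi_L(0)\ge\kappa$ and $\sigma:=\Psi_L'(0)\ge1$. Put $\alpha':=\sigma\alpha$ and $\beta':=\sigma\beta$. By (10), applied to $q_L$, it remains to verify

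$$\Phi(b+\alpha')+\Phi(b+\beta')\le2\Phi(b).\tag{12}$$

Since $b\ge\kappa/\sigma$, relation (2) yields

$$M_b(\alpha',\beta')\le M_{\kappa/\sigma}(\alpha',\beta')=\sigma M_\kappa(\alpha,\beta)\le0.$$

This says that $\int_0^\infty\psi\ge0$, where

$$\psi(t):=e^{bt}\mathbf 1_{[0,|\alpha'|]}(t)-e^{-bt}\mathbf 1_{[0,\beta']}(t).$$

The function $\psi$ is nonnegative on $[0,|\alpha'|]$ and nonpositive afterwards. Therefore

$$2\Phi(b)-\Phi(b+\alpha')-\Phi(b+\beta')=\Phi'(b)\int_0^\infty\psi(t)e^{-t^2/2}\,dt\ge\Phi'(b)\,e^{-|\alpha'|^2/2}\int_0^\infty\psi(t)\,dt\ge0.$$

This proves (12). ■
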